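\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bu}{\bar u}
\newcommand{\bt}{\bar\theta}

\title{Optimality of message passing for symmetric clustering
with few revealed labels:\\ Any number of groups, dense or
large-degree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For clustering into $r$ symmetric groups, statistical physics predicts
that message passing is Bayes optimal at every noise level if $r\le4$,
and everywhere above the Kesten--Stigum threshold for every $r$. The
prediction rests on the shape of the state evolution map, an
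$r$-dimensional Gaussian integral. We show analytically that this map
lies above its tangent at the origin up to an explicit point and is
strictly concave beyond it. For $r\le4$ it is concave everywhere. We
then prove the prediction when an arbitrarily small positive fraction
of the labels is revealed. In the dense model, with a Gaussian channel
or a differentiable channel with bounded score, the phase where
approximate message passing is suboptimal, as this fraction vanishes,
is a single interval. It ends at the threshold and is nonempty exactly
when $r\ge5$. In the sparse stochastic block model the prediction holds
exactly, with no gap at the threshold, once the average degree exceeds
a constant depending on $r$.
\end{abstract}

\section{Introduction}

Symmetric clustering is the standard example of an estimation problem
with a computationally hard phase. The accepted phase diagram
\cite{LKZ,DKMZ} confines that phase to one interval, present only for
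five or more groups. Everywhere else message passing should compute the
posterior marginals. This paper proves that second assertion in two
models.

In both models the labels $\sigma_1,\dots,\sigma_n$ are independent and
uniform on $\{1,\dots,r\}$, with $r\ge2$ fixed and $n\to\infty$. Each
label is revealed independently with probability $\rho$. A small
$\rho>0$ breaks the permutation symmetry of the groups and gives message
passing a starting point. All parameters are known.

In the \emph{dense model} the entries
$W_{ij}=\mathbf 1\{\sigma_i=\sigma_j\}/\sqrt n$, $i<j$, are observed
independently through a channel $P_{\rm out}(y|w)$. We assume that, as
$w\to0$,
\begin{equation}
\frac{\dd P_{\rm out}(\cdot|w)}{\dd P_{\rm out}(\cdot|0)}=1+wS+o(w)
\quad\text{in }L^2(P_{\rm out}(\cdot|0)), \label{channel}
\end{equation}
and that either the score $S$ is bounded or the channel adds Gaussian
noise. The Fisher information is $1/\Delta=\E S^2>0$, and the
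signal-to-noise ratio is $\Lambda=1/(r^2\Delta)$.

In the \emph{sparse model} we observe a graph in which $i$ and $j$ are
joined independently with probability
$\frac dn(1-\lambda+r\lambda\mathbf 1\{\sigma_i=\sigma_j\})$. The average
degree $d$ is fixed, $\lambda\neq0$ may have either sign, and
$\Lambda=d\lambda^2$.

The Kesten--Stigum threshold is $\Lambda=1$ in both models. Let $p_i$ be
the posterior law of $\sigma_i$ given all observations. The \emph{Bayes
overlap} is $(r\E|p_1|^2-1)/(r-1)$. The prediction is that message
passing computes $p_i$ whenever
\begin{equation}
r\le4\qquad\text{or}\qquad\Lambda\ge1. \tag{H}
\end{equation}

\subsection{Examples}

The dense model covers the following cases from \cite{LKZ}.
\begin{itemize}
\item Localization of $r$ submatrices in Gaussian noise of variance
$\Delta$.
\item The dense stochastic block model, with edge probability
$p_{\rm out}+\mu W_{ij}$ and $\Delta=p_{\rm out}(1-p_{\rm out})/\mu^2$.
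\item Additive Laplace noise, whose score is a multiple of
${\rm sign}(y)$.
\end{itemize}

\subsection{Contribution and closely related work}

Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} predicted the phase
diagram of the sparse model. Lesieur, Krzakala and Zdeborov\'a
\cite{LKZ} reduced the dense model, for every channel, to the iteration
of one scalar map $G$. They studied $G$ by expansions and numerically;
see also \cite{RSZ}. The replica formula for the mutual information
\cite{LM} and its channel universality \cite{KXZ,DAM} have since been
proved. These results do not say whether message passing reaches the
optimum of the formula. An extra fixed point of the iteration could
create a second hard phase.

For two groups the question is settled. Concavity of $G$ gives the dense
case \cite{DAM}, and the sparse case was proved for large $\Lambda$ in
\cite{MNS} and in general in \cite{YP}. For $r=3$ and $r=4$, Sly
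\cite{Sly} and Mossel, Sly and Sohn \cite{MSS} proved $G(s)<s$, with
computer assistance, and deduced that recovery is impossible below the
threshold at large degree. That inequality does not address optimality
above the threshold. There, after work of Chin and Sly \cite{CS}, the
strongest result we know is that of Gu and Polyanskiy \cite{GP}. They
show that the belief propagation (BP) fixed point is unique, with or
without side information, if
\begin{equation}
\Lambda\ge1+C\max\{\lambda,1/r\}\log r \label{GP}
\end{equation}
for an absolute constant $C$. For each fixed $r\ge3$ this leaves a
window above the threshold that does not close as $d\to\infty$.

We close this window for every $r$, in the dense model and at large
degree. Theorem~\ref{shape} gives the required shape of $G$, with a
proof that can be checked by hand. Theorem~\ref{dense} shows that
approximate message passing (AMP) is optimal in the dense model under
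(H), for every $\rho>0$. Theorem~\ref{sparse} shows the same for BP in
the sparse model with $d$ large but fixed. It also recovers the
large-degree non-reconstruction results of \cite{Sly,MSS} on Poisson
trees.

The main idea is to write $G$ as a one-dimensional integral of a function
that solves both Burgers' equation and a shift equation. The first
equation gives a log-concavity property, and the second turns that
property into algebraic inequalities.

Several tools are borrowed. Fixing the sign of a derivative along the
heat flow by adding total derivatives is the method of \cite{CG}. The
area argument of Appendix~C follows \cite{MMU,DAM}. Appendix~D combines
the Gaussian approximation of \cite{Sly,MSS} with the comparison of two
boundary conditions from \cite{MNS,GP}.

\section{State evolution}

\subsection{Shape of the map}

Let $\sigma$ be uniform on $\{1,\dots,r\}$ and let $Z$ be a standard
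Gaussian vector in $\mathbb R^r$. Let $p$ be the posterior law of
$\sigma$ given $te_\sigma+\sqrt t\,Z$. We call this the \emph{scalar
channel} with parameter $s=t/r$, and set
\[
G(s)=m(t)=\frac{r\,\E p_\sigma-1}{r-1}.
\]
The function $\mathcal M_r(x)$ of \cite{LKZ} is $G(x/r^2)$. The map $G$
is smooth and increasing on $[0,\infty)$, is smaller than $1$, and has
the expansion \cite{Sly}
\begin{equation}
G(s)=s+\frac{r-4}{2}s^2+\frac{r^2-18r+42}{6}s^3+O(s^4). \label{taylor}
\end{equation}
The state evolution of the overlap is
\begin{equation}
b^0=\rho,\qquad b^{k+1}=F(b^k),\qquad F(b)=\rho+(1-\rho)G(\Lambda b).
\label{SE}
\end{equation}

\begin{theorem}\label{shape}
Let $r\ge2$ and $s_r=(r-4)/(2r)$.
\begin{itemize}
\item[(i)] $G''(s)<0$ whenever $s>0$ and $s\ge s_r$.
\item[(ii)] $G(s)>s$ whenever $0<s\le s_r$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{unique}
Assume {\rm(H)} and $0\le\rho<1$. Then $F$ has at most one fixed point in
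$(0,1]$, and $F'<1$ there. If $\rho>0$, this fixed point $b_\rho$ exists
and $b^k\to b_\rho$.
\end{corollary}

\begin{proof}
The map $F$ is increasing, with $F(0)=\rho$ and $F(1)<1$. If $r\le4$ it
is strictly concave. If $r\ge5$ and $\Lambda\ge1$, then
$F(b)\ge G(\Lambda b)>b$ on $(0,s_r/\Lambda]$, and $F$ is strictly
concave on $[s_r/\Lambda,1]$.
\end{proof}

\subsection{From $r$ dimensions to one}

Let $L=e^{\sqrt t Z_1-t/2}$, and for $\ell\in\mathbb R$ define
\[
\psi(\ell)=\E\exp(-e^\ell L),\qquad a=-\psi'/\psi,\qquad
\dd\nu=\psi^re^{-\ell}\,\dd\ell .
\]
For functions of $\ell$, a prime denotes $\partial_\ell$. Conditioning on
$\sigma=1$ gives $1-m=r\E p_2=r\E[L_1L_2/\sum_iL_i]$, where the $L_i$ are
independent copies of $L$. Writing
$1/x=\int e^{\ell}\exp(-e^\ell x)\,\dd\ell$, we obtain
\begin{equation}
1-m=r\int a^2\,\dd\nu. \label{rep}
\end{equation}
Integration by parts against $\nu$ reads
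\begin{equation}
\int\big(\Phi'-(1+ra)\Phi\big)\dd\nu
=\big[\Phi\psi^re^{-\ell}\big]_{-\infty}^{+\infty}. \label{ibp}
\end{equation}
We have $0<a\le e^\ell$, because the weight $\exp(-e^\ell L)$ lowers the
mean of $L$. As $\ell\to-\infty$, $a$ and its derivatives are asymptotic
to $e^\ell$. As $\ell\to+\infty$ they grow at most like a power of
$e^\ell$, while $\psi$ decays faster than every power of $e^{-\ell}$.
These bounds are locally uniform in $t$. They justify differentiating
under the integral, and they make the boundary term in (\ref{ibp}) vanish
in every use below except $\Phi=a$, where it equals $-1$.

The function $a$ satisfies two equations. Put $M=a^2-a'+a$. From
$\partial_t\psi=(\psi''-\psi')/2$ we get Burgers' equation
\begin{equation}
\partial_t\log\psi=M/2,\qquad \partial_ta=-M'/2. \label{burgers}
\end{equation}
The identity $\E[Lg(L)]=\E g(e^tL)$ gives
$a(\ell)\psi(\ell)=e^\ell\psi(\ell+t)$. Its logarithmic derivative is the
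shift equation
\begin{equation}
\theta:=1-a'/a=a^+-a,\qquad\text{where }g^+(\ell)=g(\ell+t).
\label{shift}
\end{equation}
In particular $M=a(a+\theta)=aa^+$.

\begin{lemma}\label{logconcave}
For $t>0$ we have $a'>0$ and $a''\ge0$, and $\log a'$ is concave.
\end{lemma}

The proof is in Appendix~A. It follows that $0<\theta<1$. Define
\[
\bt=1-\theta,\qquad v=\frac\theta a,\qquad u=\frac{\theta}{a^+},\qquad
\bu=1-u=\frac a{a^+},\qquad \chi=\frac{\theta^+-\theta}{u}.
\]
From $a'=a\bt$ and (\ref{shift}) we get
\begin{equation}
\theta'=\theta(\bt-\chi),\qquad \bu'=u\bu\chi,\qquad
M'/M=2\bt-u\chi. \label{ode}
\end{equation}

\begin{lemma}\label{constraints}
For $t>0$ and every $\ell$,
\[
\theta\bt\le\chi\le\theta\bt+u\bt^2,\qquad
t\le\log(1+v)+v\theta/\bt .
\]
\end{lemma}

\begin{proof}
The function $k=a''/a'=\bt-\theta'/\bt$ is nonincreasing by
Lemma~\ref{logconcave}. Hence
$\theta'=\int_\ell^{\ell+t}ka'\le k\theta$. This rearranges to
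$\theta'\le\theta\bt^2$, which is $\chi\ge\theta\bt$.

It follows that $T=\theta/(a\bt)=1/a'-1/a$ is nonincreasing, since
$T'/T=\theta'/(\theta\bt)-\bt\le0$. The inequality $T^+\le T$ says that
$\theta^+\le\theta/(1-u\bt)$. Since $1-u\bt\ge\theta$,
\[
\chi\le\frac{\theta\bt}{1-u\bt}
=\theta\bt+\frac{u\theta\bt^2}{1-u\bt}\le\theta\bt+u\bt^2 .
\]
Finally,
$t=\int_\ell^{\ell+t}(1/a+T)a'\le\log(a^+/a)+T(\ell)\theta$.
\end{proof}

\subsection{Concavity}

We prove Theorem~\ref{shape}(i), that is, $m''(t)<0$ if $t>0$ and
$r-4\le2t$. Let $c=r/2-1$. Differentiate (\ref{rep}) using
(\ref{burgers}), and apply (\ref{ibp}) to $aM$. This gives
\[
m'(t)=r\int M(M+ca^2)\,\dd\nu .
\]
Differentiate again, using $\partial_tM=M''/2-(a+\frac12)M'$, and apply
(\ref{ibp}) to $(2M+ca^2)M'/2$. With $\varepsilon=M'/M=2\bt-u\chi$, the
result is
\[
m''(t)=-\frac r2\int R_0M^2\,\dd\nu,\qquad
R_0=2\varepsilon^2+(r-2)\bu\varepsilon\Big(1-2\theta-\frac{ra}2\Big)
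-ra\theta-\frac{r^2a^2}2 .
\]
The integrand changes sign, so we add a total derivative. Let
\[
f(a,\bu)=-(2+a)(1+c\bu)
+\frac{1-\bu}2\big[1+5a+(r-4)\bu(1+a)\big].
\]
By (\ref{ode}), and by (\ref{ibp}) applied to $M^2f$, we have
$\int NM^2\dd\nu=0$ for
\[
N=(2\varepsilon-1-ra)f+a\bt\,\partial_af+u\bu\chi\,\partial_{\bu}f .
\]
Therefore $m''=-\frac r4\int RM^2\dd\nu$ with $R=2(R_0+N)$. Substitute
$a=\theta\bu/u$ and expand. All denominators cancel, and $r$ remains only
through $z=(r-4)\bu$:
\begin{align}
R={}&7u-20u\theta+(9+7u)\theta^2+\chi\big[(9+7u^2)\theta-u(9+u)\big]
+4u^2\chi^2\nonumber\\
&+z\Big\{3u-2-(1+4u)\theta+(5+u)\theta^2
+\chi\big[(6-2u)\theta-u\big]\Big\}-z^2\theta(\bt-\chi). \label{R}
\end{align}

\begin{lemma}\label{poly}
The polynomial (\ref{R}) is positive whenever $u,\theta\in(0,1)$,
$\theta\bt\le\chi\le\theta\bt+u\bt^2$ and $-2\bu\le z\le u(2/\bt-u)$.
\end{lemma}

The proof is in Appendix~B. Lemma~\ref{constraints} gives the condition
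on $\chi$, and $r\ge2$ gives $z\ge-2\bu$. For the upper bound on $z$, use
$r-4\le2t$, Lemma~\ref{constraints}, the identity $v\bu=u$ and the
trapezoid bound $\log(1+v)\le(v+u)/2$:
\[
z\le2t\bu\le u(1+\bu)+2u\theta/\bt=u(2/\bt-u).
\]
Thus $R>0$ for every $\ell$, and $m''(t)<0$. \qed

\subsection{The map lies above its tangent}

We prove Theorem~\ref{shape}(ii), that is, $rm(t)>t$ if $t>0$ and
$r\ge4+2t$.

\emph{The case $t\le6$.} Write $\langle\cdot\rangle_\nu$ for the average
under the probability measure proportional to $a^2\dd\nu$. Equation
(\ref{ibp}) with $\Phi=a$ and $\Phi=a^2$, together with (\ref{rep}),
gives
\[
\langle v\rangle_\nu=\frac{rm}{1-m},\qquad
\big\langle(2+r/v)\theta\big\rangle_\nu=1 .
\]
Let $D(v)=v+t-\log(1+v)$. Lemma~\ref{constraints} says that
$\theta\ge1-v/D(v)$. On the interval where $\log(1+v)\le t$, the
quantities $D'$, $D''$ and $D-vD'$ are positive, so $v/D$ is increasing
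and concave there. Hence
\[
X(v)=(2+r/v)\,\big(1-v/D(v)\big)_+
\]
is a product of nonnegative, nonincreasing convex functions, and is
itself nonincreasing and convex. Jensen's inequality gives
$X(\langle v\rangle_\nu)\le1$.

The claim $rm>t$ is equivalent to
$\langle v\rangle_\nu>v_0:=rt/(r-t)$. It therefore suffices to show
$X(v_0)>1$, which reads
\[
\log\Big(1+\frac{rt}{r-t}\Big)+\frac{t^2}{r-t}<t .
\]
The left side decreases in $r$. At $r=4+2t$ the inequality becomes
\[
\frac{4t}{4+t}-\log\frac{4+5t+2t^2}{4+t}>0 .
\]
This function vanishes at $t=0$, its derivative has the sign of
$t^2(4-t)$, and its value at $t=6$ is $2.4-\log10.6>0$. So it is
positive on $(0,6]$.

\emph{The case $t\ge6$.} The function $K(x)=\E[x(L-1)^2/(L+x)]$ is
increasing in $x>0$, and
\begin{equation}
\E\frac{L^2}{L+x}=\frac1{x+1}+\frac{xK(x)}{(x+1)^2}. \label{K}
\end{equation}
By Jensen's inequality,
$\E p_\sigma=\E[L_1^2/\sum_iL_i]\ge\E[L^2/(L+r-1)]$. Hence
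$rm\ge K(r-1)\ge K(x)$ for $x=3+2t$. The left side of (\ref{K}) equals
$\E(1+xe^{-t/2-\sqrt tZ_1})^{-1}$. This is at least $1/2$, because
$x\le e^{t/2}$ for $t\ge6$. Thus $K(x)\ge(x^2-1)/(2x)>t$. \qed

\section{Phase diagrams for clustering}

\subsection{Dense networks}

Let $\hat p_i^k$ be the estimate of $p_i$ after $k$ steps of the AMP
algorithm of \cite{LKZ}, run on the score matrix $S(Y_{ij})$. Revealed
vertices are held at their labels, and the others start from the uniform
law. We use two known facts.
\begin{itemize}
\item[(K1)] \emph{State evolution.} Let $\rho>0$. For an unrevealed
vertex, $(\sigma_i,\hat p_i^{k+1})$ converges in law to the pair
$(\sigma,p)$ of the scalar channel with $s=\Lambda b^k$. See \cite{JM}
for Gaussian noise and \cite{BLM,WZF} for universality.
\item[(K2)] \emph{The replica bound.} Let $H(s)$ be the conditional
entropy of $\sigma$ in the scalar channel. For Gaussian noise and every
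$b\in[0,1]$,
\[
\limsup_n\frac1nI(\sigma;Y)\le
i(b):=\frac{(r-1)\Lambda}4(1-b)^2+\log r-H(\Lambda b).
\]
This is the finite-rank formula of \cite{LM}, with the variational
problem restricted to permutation-symmetric overlap matrices.
\end{itemize}
Call the groups \emph{detectable} if the Bayes overlap has a positive
limit when we take first $\limsup_n$ and then $\rho\downarrow0$.

\begin{theorem}\label{dense}
Consider the dense model, with a channel that satisfies (\ref{channel})
and is Gaussian or has a bounded score.
\begin{itemize}
\item[(i)] Under {\rm(H)}, for every $\rho\in(0,1)$,
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\E|\hat p_1^k-p_1|^2=0,
\]
and the Bayes overlap converges to $b_\rho$.
\item[(ii)] There is a number $\Lambda_{\rm static}(r)$, independent of
the channel, such that the groups are detectable above it and not below
it. It equals $1$ if $r\le4$ and is smaller than $1$ if $r\ge5$. For
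every $\Lambda<1$, the limiting overlap of AMP tends to $0$ as
$\rho\downarrow0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~C. As $\rho\downarrow0$ there are therefore three
phases.
\begin{itemize}
\item If $\Lambda<\Lambda_{\rm static}$, no estimator has positive overlap.
\item If $\Lambda_{\rm static}<\Lambda<1$, the Bayes estimator has positive
overlap and AMP does not. This interval is nonempty exactly when $r\ge5$.
\item If $\Lambda\ge1$, AMP is Bayes optimal.
\end{itemize}

\subsection{Sparse networks}

In the sparse model the state evolution is replaced by a recursion on
laws of messages. Write $\langle y\rangle=\frac1r\sum_jy_j$ and represent
a marginal $p$ by $y=rp-1$, which lies in
$\mathcal D=\{y\ge-1,\ \langle y\rangle=0\}$. For a function $\varphi$ on
$\mathcal D$, let
$\hat\varphi(\xi)=\langle\xi\rangle\varphi(\xi/\langle\xi\rangle-1)$.
Products of vectors are taken coordinatewise.

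Given a permutation-symmetric law $\mu$ on $\mathcal D$, let
$y_1,y_2,\dots$ be a Poisson$(d)$ number of independent samples from it.
The BP operator $\mathcal B$ is defined by
\begin{equation}
\int\varphi\,\dd(\mathcal B\mu)=\rho\int\varphi\,\dd\mu_\infty
+(1-\rho)\,\E\hat\varphi\Big(\prod_j(1+\lambda y_j)\Big), \label{BP}
\end{equation}
where $\mu_\infty$ is uniform on the vertices of $\mathcal D$. A symmetric
law is \emph{nontrivial} if it differs from $\delta_0$.

\begin{theorem}\label{sparse}
For every $r\ge2$ and $\Lambda_{\max}<\infty$ there is $d_0$ such that the
following holds if $d\ge d_0$, $\Lambda\le\Lambda_{\max}$ and {\rm(H)} is
satisfied.
\begin{itemize}
\item[(i)] For every $\rho\in[0,1)$, $\mathcal B$ has at most one
nontrivial symmetric fixed point. It has none if $\rho=0$, $r\le4$ and
$\Lambda\le1$.
\item[(ii)] For every $\rho\in(0,1)$, the marginals $\hat p_i^k$ computed
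by $k$ iterations of BP satisfy
$\lim_k\limsup_n\E|\hat p_1^k-p_1|^2=0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~D. The constant $d_0$ depends neither on $\rho$
nor on the distance to the threshold. If we take
$\Lambda_{\max}=1+C\log r$, the result (\ref{GP}) of \cite{GP} supplies
uniqueness for all larger $\Lambda$. The conclusions then hold under (H)
alone, for all $d\ge d_0(r)$.

\section{Conclusions and perspectives}

With any positive fraction of revealed labels, message passing is Bayes
optimal for symmetric clustering at all noise levels if $r\le4$, and at
and above the Kesten--Stigum threshold for every $r$. We proved this for
dense networks and for sparse networks of large degree.

Three questions remain. We do not count the fixed points when $r\ge5$ and
$\Lambda<1$, so further transitions of the Bayes overlap inside the hard
phase are not excluded. Our algorithms use revealed labels; without them
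one also needs a suitable initial partition, as in \cite{MNS,CS,GP}.
Finally, we do not treat small degrees. Some restriction is needed there,
since the threshold is not tight for the disassortative model with four
groups and small degree \cite{RSZ,MSS}.

\section*{Appendix A}

We prove Lemma~\ref{logconcave}. Let $x$ have density $P\propto e^{-U}$,
where
\[
U(x)=e^x+\frac{(x-\ell+t/2)^2}{2t}.
\]
This is an exponential family with natural parameter $\ell/t$, and
$a=\E e^x$. Hence $a'={\rm Cov}(e^x,x)/t>0$. The identity $\E U'(x)=0$
gives $ta=\ell-t/2-\bar x$, where $\bar x=\E x$. Therefore
$a''=-\E(x-\bar x)^3/t^3$.

The sign of this moment follows from a classical crossing argument
\cite{vZ}. Since $U'''>0$, the function $U(\bar x+y)-U(\bar x-y)$ is
convex on $y\ge0$. It vanishes at $0$ and tends to $+\infty$. So
$j(y)=P(\bar x+y)-P(\bar x-y)$ has the sign of $y_0-y$ for some
$y_0\ge0$. Because $\int_0^\infty yj(y)\,\dd y=0$,
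\[
\E(x-\bar x)^3=\int_0^\infty y(y^2-y_0^2)j(y)\,\dd y\le0 .
\]
Thus $a''\ge0$, and $\theta'\ge0$ by (\ref{shift}).

Put $k=a''/a'=\bt-\theta'/\bt$ and $\beta=k'=(\log a')''$. We have
$0\le k\le1$. Also $\theta''=(a'')^+-a''\ge-a'$, so
\[
\beta=-\theta'-\frac{\theta'^2}{\bt^2}-\frac{\theta''}{\bt}
\le\frac{a'}{\bt}=a\le e^\ell .
\]
The function $\beta$ is smooth on $[0,\infty)\times\mathbb R$. It vanishes
at $t=0$, where $a=e^\ell$. Differentiating
$\partial_ta=\frac12a''-(a+\frac12)a'$ gives
\[
\partial_t\beta=\tfrac12\beta''+\big(k-a-\tfrac12\big)\beta'
+(\beta-3a')\beta-2a'k^2 .
\]
Suppose that $\beta$ is positive somewhere in $[0,t_1]\times\mathbb R$.
Since $\beta\le e^\ell$, the ratio $\beta/(e^{9t}\cosh2\ell)$ attains a
positive maximum on this strip, at a point with $t>0$. There
$\partial_t\beta\ge9\beta$, $\beta'=2\beta\tanh2\ell$ and
$\beta''\le4\beta$. Dividing the equation by $\beta$ gives
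\[
9\le3+a(1-2\tanh2\ell).
\]
The last term is negative for $\ell\ge1/2$, and at most $3e^{1/2}<5$
otherwise. This contradiction shows that $\beta\le0$. \qed

\section*{Appendix B}

We prove Lemma~\ref{poly}. Its hypotheses give $0\le\chi\le\bt$. So $R$
is concave in $z$, and it suffices to treat the two endpoints.

\emph{The endpoint $z=-2\bu$.} With $x=2\theta+\chi$,
\[
R=\bu^2\,(4-2\theta+3\theta^2+\theta\chi)
+u\bu\,\big(5-10\theta+13\theta^2+\chi(10\theta-7)\big)
+u^2(4x^2-10x+7).
\]
The first coefficient is at least $11/3$ and the last is at least $3/4$.
The middle one is affine in $\chi$, is positive at $\chi=0$, and equals
$-2+7\theta+3\theta^2$ at $\chi=\bt$. Hence
$R\ge\frac{11}3\bu^2-2u\bu+\frac34u^2>0$.

\emph{The endpoint $z=u(2/\bt-u)$.} Write $\chi=\theta\bt+\eta u\bt^2$ with
$\eta\in[0,1]$. The quantity $R-u^4\bt^4(2\eta-1)^2$ is affine in $\eta$,
so it suffices to show that it is positive at $\eta=0$ and $\eta=1$.
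Expand it as $\sum_{j=0}^5q_j(\theta)u^j\bu^{5-j}$. In both cases
$q_0=9\theta^2(2-\theta)>0$. The other coefficients have the form
\[
q_j=c_0+c_1\theta+c_2\theta^2+c_3\theta^3+c_4\theta^4+c_*\theta^2/\bt ,
\]
with the following values.
\[
\begin{array}{c|rrrrr|rrrrr|r}
&\multicolumn{5}{c|}{\eta=0}&\multicolumn{5}{c|}{\eta=1}&\text{both}\\
j&c_0&c_1&c_2&c_3&c_4&c_0&c_1&c_2&c_3&c_4&c_*\\ \hline
1&3&-35&118&-45&0&3&-26&100&-36&0&4\\
2&20&-148&289&-99&4&11&-82&196&-63&4&16\\
3&39&-225&335&-119&12&9&-68&141&-40&4&24\\
4&29&-143&181&-73&11&1&-11&25&-1&-1&16\\
5&7&-31&35&-17&3&0&2&-4&4&-1&4
\end{array}
\]
We check that all ten functions are positive on $(0,1)$.

For $\eta=1$, use $\theta^2/\bt\ge\theta^2+\theta^3$ and
$0\le\theta^4\le\theta^3\le\theta^2$. Then $q_1,\dots,q_5$ are at least
\[
3-26\theta+72\theta^2,\quad 11-82\theta+165\theta^2,\quad
9-68\theta+149\theta^2,\quad 1-11\theta+41\theta^2,\quad 2\theta .
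\]
The four quadratics have negative discriminants.

For $\eta=0$, we have $c_4\ge0$ and $3c_3+9c_*<0$ in every row. Also
$\bt^{-3}\ge9\theta$, because $\theta\bt^3\le27/256$. Therefore
\[
\tfrac12q_j''=c_2+3c_3\theta+6c_4\theta^2+c_*\bt^{-3}
\ge\kappa_j:=c_2+3c_3+9c_* .
\]
By Taylor's formula, $q_j$ is positive provided
$q_j'(\theta_j)^2<4\kappa_jq_j(\theta_j)$ at one point $\theta_j$. The
next table gives such a point for each $j$.
\[
\begin{array}{c|ccccc}
j&1&2&3&4&5\\ \hline
\kappa_j&19&136&194&106&20\\
\theta_j&1/6&1/4&1/3&2/5&1/2\\
q_j(\theta_j)\ge&0.36&0.86&0.96&0.63&0.31\\
|q_j'(\theta_j)|\le&2.4&9.4&9.6&2&4.75
\end{array}
\]
This completes the proof. \qed

\section*{Appendix C}

We prove Theorem~\ref{dense}. Let $h_n(\rho)$ be the conditional entropy
of $\sigma_1$ given $Y$ and the revealed labels of the other vertices. It
is nonincreasing in $\rho$. Differentiating in the revealing probability
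gives
\begin{equation}
\frac1nH(\sigma\mid Y,\text{revealed labels})=\int_\rho^1h_n(x)\,\dd x .
\label{area}
\end{equation}

\emph{Independence of the channel.} Suppose that, given all other
observations, $W_{ij}$ is nonzero with probability $\pi$. Expanding
$x\log x$ at $1$ and using (\ref{channel}), we find that $Y_{ij}$ carries
information $\pi(1-\pi)/(2n\Delta)+o(1/n)$, uniformly in $\pi$. Replace
the channel by the Gaussian channel with the same $\Delta$, one entry at
a time. This changes (\ref{area}) by $o(1)$. Hence (K2) holds for our
channel. Since $h_n$ is monotone,
$\lim_{\rho\downarrow0}\liminf_nh_n(\rho)$ is also the same for both
channels. The groups are detectable exactly when this limit is below
$\log r$.

\emph{Part (i).} Fix $\epsilon\in(0,1)$, and let
$\tilde p=(1-\epsilon)\hat p_1^{k+1}+\epsilon/r$. Condition on vertex $1$
being unrevealed. By (K1),
\begin{equation}
h_n(\rho)+\E\,{\rm KL}(p_1\|\tilde p)=-\E\log\tilde p_{\sigma_1}
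\le H(\Lambda b^k)-\log(1-\epsilon)+o(1). \label{logloss}
\end{equation}
Corollary~\ref{unique} now gives
$\limsup_nh_n(\rho)\le H(\Lambda b_\rho)$.

Since $F'(b_\rho)<1$, the map $\rho\mapsto b_\rho$ is smooth and
increasing on $(0,1)$, and it tends to $1$ as $\rho\uparrow1$. The I-MMSE
identity gives $H'=-(r-1)(1-G)/2$. Hence the function
\[
(1-\rho)H(\Lambda b)-\frac{(r-1)\Lambda}{4}(1-b)^2
\]
is stationary in $b$ at $b_\rho$. Its derivative along $b=b_\rho$ is
therefore $-H(\Lambda b_\rho)$. Integrating, and using (K2) and
(\ref{area}), we get
\[
\int_0^1H(\Lambda b_\rho)\,\dd\rho=\log r-i(b_{0+})
\le\liminf_n\int_0^1h_n(\rho)\,\dd\rho .
\]
With the pointwise upper bound, this shows that
$h_n(\rho)\to H(\Lambda b_\rho)$ in $L^1(0,1)$. The functions $h_n$ are
monotone and the limit is continuous, so the convergence holds at every
$\rho\in(0,1)$. The relative entropy in (\ref{logloss}) thus tends to zero
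as $n\to\infty$, $k\to\infty$ and $\epsilon\to0$ in turn. Pinsker's
inequality and (K1) give (i).

\emph{Part (ii).} For Gaussian noise, detectability is monotone in
$\Lambda$. This defines $\Lambda_{\rm static}$. If $\Lambda<1$, then
(\ref{taylor}) gives $\lim_kb^k=O(\rho)$. If $\Lambda>1$, then
$G(\Lambda b)>b$ for small $b>0$, so $b_{0+}>0$. By (i),
$\Lambda_{\rm static}\le1$, with equality when $r\le4$.

Suppose that the groups are not detectable at $\Lambda$. The derivative
$-h_n'(\rho)$ equals $n-1$ times the conditional mutual information of
$\sigma_1$ and $\sigma_2$, given $Y$ and the other revealed labels. That
information is therefore $O(1/(n\rho))$ at some point of
$[\rho/2,\rho]$. It follows that
$H(\sigma_1,\sigma_2\mid Y)\ge2h_n(\rho)-o(1)$, and so
$H(\sigma_1,\sigma_2\mid Y)\to2\log r$. The MMSE of
$\mathbf 1\{\sigma_1=\sigma_2\}$ then tends to its prior variance, at
$\Lambda$ and at all smaller values. By the I-MMSE identity,
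$I(\sigma;Y)/n\to i(0)$.

On the other hand $i'(b)=(r-1)\Lambda(b-G(\Lambda b))/2$. If $r\ge5$,
Theorem~\ref{shape}(ii) gives $i(s_r)<i(0)$ at $\Lambda=1$, hence also for
$\Lambda$ slightly below $1$. By (K2) the groups are detectable there.
\qed

\section*{Appendix D}

We prove Theorem~\ref{sparse}. Constants depend only on $r$,
$\Lambda_{\max}$ and finitely many fixed test functions. Since
$|\lambda|\le(\Lambda_{\max}/d)^{1/2}$, we may take $|\lambda|$ as small
as we need.

Let $e_2(y)=\langle y^2\rangle/(r-1)$, $e_3(y)=\langle y^3\rangle$ and
$e_4(y)=|y|^4$. For a symmetric signed measure $\mu$ on $\mathcal D$, put
\[
b(\mu)=\int e_2\,\dd\mu,\qquad s(\mu)=\Lambda b(\mu),\qquad
\mathcal N(\mu)=\Big|\int e_3\,\dd\mu\Big|+\Big|\int e_4\,\dd\mu\Big| .
\]
Write $\mu^-\preceq\mu^+$ for the convex order. Call a signed measure
\emph{admissible} if it is positive, or if it equals $\mu^+-\mu^-$ for
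two laws with $\mu^-\preceq\mu^+$.

\emph{Step 1: small arguments.} Let $g$ be symmetric and $C^4$ on
$\mathcal D_0=\{y\in\mathcal D:|y|_\infty\le1/2\}$, and let $g$ and its
first two derivatives vanish at $0$. For admissible $\mu$,
\begin{equation}
\Big|d\int g(\lambda y)\,\mu(\dd y)\Big|
\le C\Lambda|\lambda|\,\|g\|_{C^4}\,\mathcal N(\mu). \label{small}
\end{equation}
Indeed, by symmetry the cubic Taylor term of $g(\lambda y)$ is a multiple
of $\lambda^3e_3$. The remainder $g_4$ has Hessian
$O(\lambda^4\|g\|_{C^4}|y|^2)$. So $C\lambda^4\|g\|_{C^4}e_4\pm g_4$ are
convex and nonnegative, and their $\mu$-integrals are nonnegative.

\emph{Step 2: one BP step.} Let $\mu$ be a symmetric positive measure of
mass at most one. Put $T_\mu\varphi=\E\hat\varphi(\xi)$, where
$\xi=\prod_j(1+\lambda y_j)$ and the $y_j$ form a Poisson process of
intensity $d\mu$. Since $\E\langle\xi\rangle=1$, $T_\mu$ is an average
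under a symmetric probability measure.

For smooth symmetric $\varphi$, let $\Phi(x,y)$ be the average of
$\hat\varphi((1+x)(1+y))$ over permutations of $y$. It is smooth on
$\mathcal D\times\mathcal D_0$ and symmetric in each argument. Expanding in
$y$, and using the homogeneity of $\hat\varphi$, we get
\[
\Phi(x,y)=\varphi(x)+A\varphi(x)\,e_2(y)+\Psi(x,y),\qquad
A\varphi(x)=\frac r2\sum_j(1+x_j)^2\,\partial_j^2\hat\varphi(1+x),
\]
where $\Psi=O(|y|^3)$. The derivative of $T_\mu\varphi$ in a symmetric
direction $\mu'$ is
\begin{equation}
d\int T_\mu\big[\Phi(\cdot,\lambda y)-\varphi\big]\mu'(\dd y)
=s(\mu')\,T_\mu A\varphi+d\int T_\mu\Psi(\cdot,\lambda y)\,\mu'(\dd y).
\label{deriv}
\end{equation}
Integrating the left side from the zero measure to $\mu$ gives
\begin{equation}
|T_\mu\varphi-\varphi(0)|\le C\|\varphi\|_{C^2}\,s(\mu). \label{crude}
\end{equation}
For admissible $\mu'$, the last term of (\ref{deriv}) is
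$O(\Lambda|\lambda|\mathcal N(\mu'))$ by (\ref{small}). When $\varphi=e_2$
we have $\Psi(0,y)=0$. Applying (\ref{crude}) to the $y$-derivatives of
$\Psi$ then gains an extra factor $s(\mu)$ in this bound.

Let $\Gamma_s\varphi=\E\varphi(rp-1)$ in the scalar channel. Equivalently,
$\Gamma_s\varphi=\E\hat\varphi(L_1,\dots,L_r)$ with $t=rs$. Thus
$\Gamma_se_2=G(s)$ and $\partial_s\Gamma_s\varphi=\Gamma_sA\varphi$.
Interpolate by using the measure $\tau\mu$ and multiplying $\xi$ by an
independent vector $(L_1,\dots,L_r)$ with parameter $(1-\tau)s(\mu)$.
Formula (\ref{deriv}) remains valid with this extra factor, and the terms
containing $A\varphi$ cancel in the $\tau$-derivative. Hence
\begin{equation}
T_\mu\varphi=\Gamma_{s(\mu)}\varphi+O(|\lambda|\mathcal N(\mu)).
\label{gauss}
\end{equation}

\emph{Step 3: two fixed points.} The operator $\mathcal B$ is weakly
continuous. It preserves $\preceq$, because $\hat\varphi$ is convex when
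$\varphi$ is, and $\xi$ is affine in each $y_j$. So $\mathcal B^k\mu_\infty$
decreases to a fixed point $\mu^+$ that dominates every other symmetric
fixed point.

Let $\mu^-$ be any nontrivial symmetric fixed point. Write $b^\pm$ and
$s^\pm$ for the values of $b$ and $s$ at $\mu^\pm$, and put
$\mu'=\mu^+-\mu^-$ and $\delta=b^+-b^-$. Since $e_2$ is strictly convex,
$\delta=0$ implies $\mu^-=\mu^+$.

For $\varphi\in\{e_3,e_4\}$ we have $\varphi(0)=A\varphi(0)=0$. Integrate
(\ref{deriv}) from $0$ to $\mu^\pm$ and from $\mu^-$ to $\mu^+$, bounding
$T_\mu A\varphi$ by (\ref{crude}). The fixed point equation gives
\[
\mathcal N(\mu^\pm)\le C\big(\rho+(s^\pm)^2+|\lambda|\mathcal N(\mu^\pm)\big),
\qquad
\mathcal N(\mu')\le C\big(s^+\delta+|\lambda|\mathcal N(\mu')\big).
\]
For small $|\lambda|$ the last terms can be absorbed on the left.

Now make the same integrations with $\varphi=e_2$, and apply (\ref{gauss})
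to $Ae_2$. With $\gamma(s)=G(s)/s$ and $\kappa=(1-\rho)\Lambda$, we obtain
\begin{align}
1&=\frac{\rho}{b^\pm}+\kappa\gamma(s^\pm)
+O\big(\kappa|\lambda|(\rho+(s^\pm)^2)\big), \label{fp1}\\
\delta&=(1-\rho)\big(G(s^+)-G(s^-)\big)
+O\big(\kappa|\lambda|(\rho+(s^+)^2)\big)\,\delta . \label{fp2}
\end{align}

\emph{Step 4: $r\le4$.} By Theorem~\ref{shape}(i) and (\ref{taylor}),
$G''(s)/s$ is bounded above by a negative constant on
$(0,\Lambda_{\max}]$. For $r=4$ this uses $G'''(0)=-14$. Since
$s^2\gamma'(s)=\int_0^sxG''(x)\,\dd x$, we have $\gamma'(s)\le-2c_1s$ there
for some $c_1>0$.

Suppose that $\delta>0$. Divide (\ref{fp2}) by $\delta$ and compare with
(\ref{fp1}) for $\mu^-$. This gives
\[
\frac\rho{b^-}+\kappa s^+\,\frac{\gamma(s^-)-\gamma(s^+)}{s^+-s^-}
\le C\kappa|\lambda|\big(\rho+(s^+)^2\big).
\]
The left side is at least $\rho+c_1\kappa(s^+)^2$, which is impossible for
small $|\lambda|$.

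If $\rho=0$ and $\Lambda\le1$, then (\ref{fp1}) gives
$1\le\Lambda\big(1-(c_1-C|\lambda|)(s^-)^2\big)<1$. So no nontrivial fixed
point exists in that case.

\emph{Step 5: $r\ge5$ and $\Lambda\ge1$.} By Theorem~\ref{shape}(ii) and
(\ref{taylor}), $\gamma(s)\ge1+c_2s$ on $(0,s_r]$ for some $c_2>0$. If
$s^-\le s_r$, then $\rho\le b^-\le s^-\le1/2$, and
\[
\frac\rho{b^-}+\kappa\gamma(s^-)-1\ge\rho+\frac{c_2}2s^- .
\]
This contradicts (\ref{fp1}) for small $|\lambda|$. Hence $s^->s_r$.

Suppose that $\delta>0$ along a sequence of parameters with
$\lambda\to0$. Pass to a subsequence on which $\Lambda$, $\rho$ and
$b^\pm$ converge. By (\ref{fp2}), the limit of $\rho$ is below $1$. By
(\ref{fp1}), the limits of $b^\pm$ are positive fixed points of $F$, so
they coincide by Corollary~\ref{unique}. Dividing (\ref{fp2}) by $\delta$
then gives $F'=1$ at that point, contrary to the same corollary. This
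proves (i).

\emph{Step 6: from the tree to the graph.} Let $\rho>0$. The labelled
depth-$k$ neighbourhood of vertex $1$ converges in law to the broadcast
process on a Poisson tree. Hence the law of $r\hat p_1^k-1$ converges to
$\mu_k^-=\mathcal B^{k+1}\delta_0$, and the mean squared error of
$\hat p_1^k$ as an estimate of the indicator vector of $\sigma_1$ tends to
$(1-1/r)(1-b(\mu_k^-))$.

Now reveal in addition all labels at distance at least $k$ from vertex
$1$. The groups are asymptotically balanced, so the absent edges give each
remaining vertex a factor $e^{-d+o(1)}$, whatever its label. The posterior
is therefore asymptotically the tree posterior with known boundary, whose
law is $\mu_k^+=\mathcal B^k\mu_\infty$. The Bayes error without these
extra labels is thus at least $(1-1/r)(1-b(\mu_k^+))-o(1)$. By
orthogonality of conditional expectation,
\[
\limsup_n\E|\hat p_1^k-p_1|^2\le b(\mu_k^+)-b(\mu_k^-).
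\]
Both sequences $\mu_k^\pm$ converge monotonically to nontrivial fixed
points, and these are equal by (i). This proves (ii). \qed

\end{document}
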